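# On Learning Small Rectangle Covers in Subexponential Time, with Membership Queries under Near-Product Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We turn the rectangle method for circuit lower bounds into a learning algorithm. Suppose that, for every set of variables, the positive inputs of $f:\{0,1\}^n\to\{0,1\}$ are a union of $s$ rectangles, each of which divides that set in a balanced way. The divisions are unknown and may differ from one rectangle to another. We show that $f$ can be learned with membership queries to error $\varepsilon$ in time

$$2^{O\left((n\log n)^{2/3}\log^{1/3}(sn\alpha/\varepsilon)\right)},$$

under every distribution bounded by $\alpha$ times a product distribution that the learner can sample. For constant $\varepsilon\le1/8$ and the uniform distribution, this class is learnable in time $2^{o(n)}$ if and only if $\log s=o(n)$.

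In particular, in this model and for polynomial $\alpha/\varepsilon$, polynomial-size read-once branching programs and DNNF circuits are learnable in time $2^{O(n^{2/3}\log n)}$, and planar circuits of size $o(n^2)$ are learnable in time $2^{o(n)}$. The learner is given no variable order, decomposition or layout.

The main tool is a booster with bounded weights. It is trained on the predictions of other hypotheses, and it magnifies their errors only linearly.

## 1. Introduction

In PAC learning with membership queries, the learner may ask for the value of an unknown target $f:\{0,1\}^n\to\{0,1\}$ at any point. With probability at least $1-\delta$ it must output a hypothesis whose error under the target distribution $D$ is at most $\varepsilon$. The hypothesis may be any program, but it has no access to the oracle.

Jackson (1997) proved that DNF formulas are learnable in polynomial time in this model under the uniform distribution. His algorithm couples a booster with a weak learner that finds correlated parities. Bshouty and Gavinsky (2002) showed how to bound the distributions of an adaptive booster so that it can take part in this construction. They work with distributions that are bounded by a polynomial multiple of a favorable one.

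We ask how far learning under such distributions extends once parities stop being useful. A read-once branching program of linear size can compute the inner product function, all of whose Fourier coefficients are exponentially small. What remains true of such a program is that its accepted inputs form a small union of combinatorial rectangles. We show that this property is enough for learning in subexponential time.

### 1.1 The Rectangle Method

A rectangle is a set of inputs described by two conditions, one on each side of a partition of the variables. Small rectangle covers underlie the classical lower bounds for several models:

- planar circuits (Lipton and Tarjan, 1980);
- nondeterministic read-$k$ branching programs (Borodin, Razborov and Smolensky, 1993);
- circuits in decomposable negation normal form, or DNNF (Darwiche, 2001; Bova, Capelli, Mengel and Slivovsky, 2016).

In the last two cases different rectangles use different partitions. The corresponding measure is multi-partition communication complexity (Ďuriš et al., 2004).

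Carmosino, Impagliazzo, Kabanets and Kolokolova (2016) derive learning algorithms from natural lower bounds. Their theorem requires a class that contains $\mathsf{AC}^0[p]$, so it does not apply here. Karchmer (2024a) derives learning algorithms from communication arguments when the target is drawn at random. For worst-case targets in certain circuit classes, Servedio and Tan (2017) and Karchmer (2024b) turn lower-bound arguments into algorithms with nontrivial savings over $2^n$.

### 1.2 Known versus Unknown Structure

A deterministic read-once branching program with a fixed, known variable order is essentially a finite automaton, and can be learned in polynomial time (Angluin, 1987; Gavaldà and Guijarro, 1995). Other algorithms handle programs in which each variable labels a single node (Raghavan and Wilkins, 1993) and special programs of small width (Bergadano, Bshouty, Tamon and Varricchio, 1997).

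In a general read-once program the order is unknown and may depend on the input. Merely listing the balanced partitions takes time $2^{\Omega(n)}$. We know of no earlier learner running in time $2^{o(n)}$ for general read-once programs or DNNF circuits of polynomial size, or for planar circuits of superlinear size, even with queries under the uniform distribution.

### 1.3 Our Results

Call $f$ *$(s,\rho)$-separable* if, for every set $B$ of variables, $f^{-1}(1)$ is a union of $s$ rectangles, each having a $\rho$ fraction of $B$ on either side. Definition 1 gives the exact form, which lets the two sides share the remaining variables.

Let $\mu$ be a product distribution that the learner can sample, and let $D\le\alpha\mu$. Our main result, Theorem 9, is that $(s,\rho)$-separable functions are learnable under $D$ with membership queries in time

$$2^{O\left((n\log n/\rho)^{2/3}\log^{1/3}(sn\alpha/\varepsilon)\right)}.$$

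For fixed $\rho$, time $2^{o(n)}$ suffices whenever $\log(sn\alpha/\varepsilon)=o(n)$. The condition $\log s=o(n)$ is necessary (Section 5).

Section 6 derives the following bounds, stated here for $\alpha/\varepsilon\le n^{O(1)}$.

| Target | Time |
|---|---|
| DNNF circuit or nondeterministic read-once branching program of polynomial size | $2^{O(n^{2/3}\log n)}$ |
| The same, of size $2^{o(n)}$ | $2^{o(n)}$ |
| Nondeterministic syntactic read-$k$ program of polynomial size, $k\le 0.24\log_2 n$ | $2^{n^{1-\Omega(1)}}$ |
| Circuit of fan-in two and treewidth $o(n)$ | $2^{o(n)}$ |
| Planar circuit of fan-in two and size $o(n^2)$ | $2^{o(n)}$ |

In the last two rows each variable labels one input node. These running times are not polynomial, and for DNF itself Jackson's algorithm is much faster.

The algorithm predicts $f$ from hypotheses for its restrictions, removing one block of variables at a time. Predictions for one block also serve as labels for the next in the agnostic DNF learner of Gheorghiu (2026), which relies on simplification under random restrictions. Our targets need not simplify, and there are two obstacles.

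First, errors pass through about $n^{1/3}$ levels of recursion, so even a square-root loss at each level would be fatal. We obtain a loss that is linear in the error by using a booster with bounded weights. It combines gradient boosting (Mason, Baxter, Bartlett and Frean, 1999) with the cut decompositions of Frieze and Kannan (1999), sampled in the manner of Alon, Fernandez de la Vega, Kannan and Karpinski (2003).

Second, we cannot recurse on every partition of a block, and we cannot identify the true partitions. We therefore run the booster twice. The first run uses the oracle and selects a few partitions, which may be spurious. The square of its output then serves as a substitute for a rectangle in the analysis of the second run, which uses no oracle.

## 2. Definitions and Notation

Unless stated otherwise, $\mathbf E$ and $\Pr$ refer to a point drawn from the product distribution $\mu$. A distribution $D$ is *$\alpha$-near-$\mu$* if $D(z)\le\alpha\mu(z)$ for all $z$. Constants hidden in $O(\cdot)$ are absolute. We put $a_+=\max\{a,0\}$ and $\mathrm{sign}(0)=1$.

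A *split* is a pair $P=(I,J)$ of disjoint sets of variables. Given a split, we write a point as $(x,y,w)$, where $x$ assigns $I$, $y$ assigns $J$, and $w$ assigns the other variables. Fixing $w$ gives a *slice*, which we view as a matrix with rows $x$ and columns $y$. A *$P$-rectangle* is a set whose indicator has the form $a(x,w)\,a'(y,w)$ for Boolean functions $a,a'$.

**Definition 1** *Let $0<\rho\le1/2$. A Boolean function $f$ is $(s,\rho)$-separable if, for every set $B$ of its variables, $f^{-1}(1)$ is a union of at most $s$ sets, each of which is an $(I,J)$-rectangle for some disjoint $I,J\subseteq B$ of size $\lfloor\rho|B|\rfloor$.*

An $(I,J)$-rectangle remains one when $I$ and $J$ are replaced by subsets, so larger sides are also acceptable. Every restriction of an $(s,\rho)$-separable function is $(s,\rho)$-separable.

For a real matrix $Q$, let $\|Q\|$ be the least value of $\sum_t|c_t|$ over representations

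$$Q(x,y)=\sum_t c_t\,\phi_t(x)\psi_t(y),\qquad |\phi_t|,|\psi_t|\le1 .$$

For a function $Q$ on the cube, let $\|Q\|_P$ be the maximum of this norm over the slices of $P$. The indicator of a $P$-rectangle has norm at most 1. Directly from the definition,

$$|Q(z)|\le\|Q\|_P,\qquad \|Q^2\|_P\le\|Q\|_P^2. \tag{1}$$

For an $m\times m$ matrix $G$, define

$$\mathrm{cut}(G)=\max_{a,c\in\{\pm1\}^m}\ \frac1{m^2}\sum_{k,t}G_{kt}\,a_kc_t .$$

The maximum is unchanged if $a$ and $c$ range over $[-1,1]^m$.

**Fact 2** (Alon and Naor, 2006) *There are an absolute constant $C_0$ and a deterministic polynomial-time algorithm which, given a rational matrix $G$, finds sign vectors $a,c$ of value at least $\mathrm{cut}(G)/C_0$.*

We also use a derandomized form of Maurey's sampling argument. In it, inner products and norms on $\mathbb R^m$ are averages over the coordinates.

**Claim 3** *Let $p_1,\dots,p_m\in[-\Gamma,\Gamma]^m$ have mean $\bar p$. In time polynomial in $q$ and the input size, one can find indices $t_1,\dots,t_q$ such that $a'=\mathrm{sign}(\sum_jp_{t_j})$ satisfies*

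$$\langle a',\bar p\rangle\ge\langle a,\bar p\rangle-2\Gamma/\sqrt q\qquad\text{for every }a\in\{\pm1\}^m .$$

**Proof of Claim 3** Choose each $t_j$ in turn to minimize $\|\sum_{i\le j}(p_{t_i}-\bar p)\|_2^2$. A uniformly random choice increases this quantity by at most $\Gamma^2$ in expectation, so the best choice does too. The average $\tilde p$ of the chosen vectors therefore satisfies $\|\tilde p-\bar p\|_1\le\|\tilde p-\bar p\|_2\le\Gamma/\sqrt q$. Now use $\langle a',\tilde p\rangle\ge\langle a,\tilde p\rangle$. $\blacksquare_{\textit{Claim 3}}$

## 3. Boosting with Bounded Weights on a Single Split

Fix a split $P=(I,J)$ and a target $g$. The booster receives three Boolean functions. Two of them, $F_1$ and $F_2$, are approximations of $g$. The first will be available only on a few columns, and the second only on a few rows. The third, $U$, marks the points that still need to be covered.

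The booster has parameters $\beta,M\ge1$ and $0<\sigma\le1$. It draws independent *anchors* $x_1,\dots,x_m\sim\mu_I$ and $y_1,\dots,y_m\sim\mu_J$. It then defines a real function $W$ separately on each slice, using the same anchors everywhere.

Within a slice we omit $w$, and $\hat{\mathbf E}$ denotes the average over the $m^2$ points $(x_k,y_t)$. The booster performs gradient descent on

$$\Psi(W)=\hat{\mathbf E}\left[\beta(1-F_1)W^2+F_1U(1-W)_+^2\right].$$

The procedure is given in Figure 1.

> $\textit{SliceBoost}(P,F_1,F_2,U;\beta,M,\sigma)$, on one slice
>
> 1. **set:** $W=0$; $\ \theta=(\hat{\mathbf E}[F_1U]+\sigma)/M$; $\ \tau=\theta/\beta$; $\ q=\lceil(3\beta M/\sigma)^2\rceil$
> 2. **define:** $G_i=F_iU(1-W)_+-\beta(1-F_i)W$ for $i=1,2$
> 3. Apply Fact 2 to the matrix $(G_1(x_k,y_t))_{k,t}$, obtaining signs $a_k,c_t$.
> 4. Apply Claim 3 to the vectors $p_t=(c_tG_1(x_k,y_t))_k$, obtaining $t_1,\dots,t_q$.
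>    **define:** $\phi(x)=\mathrm{sign}\sum_jc_{t_j}G_1(x,y_{t_j})$
> 5. Apply Claim 3 to the vectors $p_k=(\phi(x_k)G_2(x_k,y_t))_t$, obtaining $k_1,\dots,k_q$.
>    **define:** $\psi(y)=\mathrm{sign}\sum_j\phi(x_{k_j})G_2(x_{k_j},y)$
> 6. **if** $\hat{\mathbf E}[G_1\phi\psi]<\theta$ **then return** $W$
> 7. **set:** $W=W+\tau\phi\psi$; **go to** line 2

Figure 1: The *SliceBoost* algorithm.

The procedure is deterministic once the anchors are drawn. It is run on a slice only when a value of $W$ on that slice is required.

**Claim 4** *On each slice the following statements hold.*

- *There are at most $T=\lceil\beta M^2/\sigma\rceil$ updates, and $\|W\|\le M$ throughout.*
- *The output satisfies $\hat{\mathbf E}[(1-F_1)W^2]\le\hat{\mathbf E}[F_1U]/\beta$.*
- *A value $W(x,y)$ can be computed in time polynomial in $m$ and $\beta M/\sigma$ from $O(m^2)$ values of $F_1,F_2,U$ on the slice. The function $F_1$ is needed only on anchor columns, and $F_2$ only on anchor rows.*

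**Proof of Claim 4** At each point, the derivative of the loss with respect to $W$ is $-2G_1$, and this derivative is $2\beta$-Lipschitz. Since $|\phi\psi|=1$, an update lowers $\Psi$ by at least $2\tau\theta-\beta\tau^2=\tau\theta$.

We have $\Psi\ge0$ and $\Psi(0)=\hat{\mathbf E}[F_1U]\le\theta M$. So the step sizes add up to at most $M$. Together with $\tau\ge\sigma/(\beta M)$, this proves the first statement. The second follows from $\Psi(W)\le\Psi(0)$.

All choices made by the procedure depend only on the anchor grid. To compute the successive values $\phi(x)$ and $\psi(y)$, it is enough to maintain $W$ also at the points $(x,y_t)$ and $(x_k,y)$. The former use only $F_1$ and $U$, and the latter only $F_2$ and $U$. $\blacksquare_{\textit{Claim 4}}$

In particular the weights are bounded:

$$|G_i|\le3\beta M,\qquad |G_1-G_2|\le3\beta M\,|F_1-F_2|. \tag{2}$$

This makes the effect of wrong labels linear in their frequency.

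**Claim 5** *On each slice, the output $W$ satisfies, for every matrix $Q\ge0$,*

$$\hat{\mathbf E}\left[F_1UQ\,\mathbf 1_{W<1/2}\right]\le2C_0\|Q\|\left(\theta+4\sigma+6\beta M\,\hat{\mathbf E}|F_1-F_2|\right)+2\beta M\,\hat{\mathbf E}[(1-F_1)Q].$$

**Proof of Claim 5** Consider the last iteration, and put $\nu=3\beta M\,\hat{\mathbf E}|F_1-F_2|$. By Fact 2, Claim 3 and (2),

$$\begin{aligned}
\hat{\mathbf E}[G_1\phi c]&\ge\hat{\mathbf E}[G_1ac]-2\sigma\ge\mathrm{cut}(G_1)/C_0-2\sigma,\\
\hat{\mathbf E}[G_2\phi\psi]&\ge\hat{\mathbf E}[G_2\phi c]-2\sigma\ge\hat{\mathbf E}[G_1\phi c]-2\sigma-\nu,\\
\theta>\hat{\mathbf E}[G_1\phi\psi]&\ge\hat{\mathbf E}[G_2\phi\psi]-\nu .
\end{aligned}$$

Hence $\hat{\mathbf E}[G_1Q]\le\|Q\|\,\mathrm{cut}(G_1)\le C_0\|Q\|(\theta+4\sigma+2\nu)$. On the other hand, since $Q\ge0$ and $|W|\le M$, at every point we have

$$G_1Q\ge\tfrac12F_1UQ\,\mathbf 1_{W<1/2}-\beta M(1-F_1)Q .$$

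Averaging this inequality gives the claim. $\blacksquare_{\textit{Claim 5}}$

We now pass from the anchor grid to the whole cube.

**Proposition 6** *Fix $g,F_1,F_2,U$ and a function $Q\ge0$ before the anchors are drawn. Put*

$$u=\mathbf E[gU],\qquad \eta=\mathbf E|F_1-g|+\mathbf E|F_2-g| .$$

*Let $0<\zeta\le1/2$, and let $m$ be a suitable fixed polynomial in $\beta M/\sigma$ and $\log(1/\zeta)$. Then $\|W\|_P\le M$ always, and with probability at least $1-\zeta$ both of the following hold:*

$$\mathbf E[(1-g)W^2]\le u/\beta+O(M^2\eta+\sigma), \tag{3}$$

$$\mathbf E\left[gUQ\,\mathbf 1_{W<1/2}\right]\le O(\|Q\|_P)\left(u/M+\beta M\eta+\sigma\right)+2\beta M\,\mathbf E[(1-g)Q]. \tag{4}$$

**Proof of Proposition 6** The norm bound is in Claim 4. Inequality (4) is homogeneous in $Q$ and trivial for $Q=0$, so assume $\|Q\|_P=1$. Put $\sigma'=\sigma/(\beta M^2)$ and fix a slice.

A *record* consists of a value of $\hat{\mathbf E}[F_1U]$, a number of updates whose total step size is at most $M$, and the $2q$ anchor indices and signs used in each update. There are at most

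$$N_0=(m^2+1)(T+1)(2m)^{2qT}$$

records. A record, together with the anchors it names, determines a function $W$ on the entire slice with $|W|\le M$. The output of *SliceBoost* is one of these functions.

Fix a record, and let $\xi$ be one of the five $[0,1]$-valued functions

$$(1-F_1)W^2/M^2,\quad F_1UQ\,\mathbf 1_{W<1/2},\quad F_1U,\quad|F_1-F_2|,\quad(1-F_1)Q .$$

Condition on the named anchors. Then $\xi$ is fixed, and the conditional mean of $\hat{\mathbf E}\xi$ is within $2qT/m$ of the true mean of $\xi$ on the slice. Each of the remaining anchors changes $\hat{\mathbf E}\xi$ by at most $1/m$, and there are at most $2m$ of them. By the bounded differences inequality (McDiarmid, 1989), a further deviation of $\sigma'/2$ has probability at most $2\exp(-m\sigma'^2/4)$.

Choose $m$ so that

$$2qT/m\le\sigma'/2,\qquad 10N_0\exp(-m\sigma'^2/4)\le\zeta\sigma' .$$

A polynomial value of $m$ suffices. Call the slice *good* if, for every record, all five grid averages are within $\sigma'$ of the true means. A slice is good with probability at least $1-\zeta\sigma'$. By Markov's inequality, with probability at least $1-\zeta$ the other slices have total measure at most $\sigma'$.

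In that event, apply Claims 4 and 5 on the good slices and average over $w$. The deviations and the other slices contribute $O(\sigma)$, so

$$\mathbf E[(1-F_1)W^2]\le\mathbf E[F_1U]/\beta+O(\sigma),$$

$$\mathbf E[F_1UQ\,\mathbf 1_{W<1/2}]\le O\left(\mathbf E[F_1U]/M+\beta M\,\mathbf E|F_1-F_2|+\sigma\right)+2\beta M\,\mathbf E[(1-F_1)Q].$$

Finally, $\mathbf E|F_1-F_2|\le\eta$. Replacing $F_1$ by $g$ in the other terms costs $O(M^2\eta)$ in the first inequality and $O(\beta M\eta)$ in the second. $\blacksquare_{\textit{Proposition 6}}$

Inequality (4) says that $\{W\ge1/2\}$ covers nearly all marked positive points where $Q\ge1$. It applies to any nonnegative $Q$ of small norm that nearly vanishes on the negative points. The booster does not need to know $Q$.

## 4. The Case of Unknown Splits

Let $f$ be $(s,\rho)$-separable, and fix an integer $\lambda$ with $2\le\lambda\le n$. Divide the variables into at most $\lambda$ consecutive *blocks* of size at most $\lceil n/\lambda\rceil$. Put

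$$K=\lceil C_1sn\alpha/\varepsilon\rceil,\qquad b_0=\max\{n/\lambda^2,\ 2/\rho\},$$

where $C_1$ is a sufficiently large absolute constant.

### 4.1 The Algorithm

The recursive procedure $\textit{CoverLearn}(g,d)$ of Figure 2 learns a restriction $g$ of $f$ to expected error $K^{-d}$. Within such a call, $\mu$ denotes the marginal on the free variables of $g$. The initial call is $\textit{CoverLearn}(f,1)$.

> $\textit{CoverLearn}(g,d)$
>
> 1. **if** $g$ has no free variables **then** query it and **return** the constant.
> 2. **let:** $B$ be the set of free variables in the first block that has any.
> 3. **if** $|B|\le b_0$ **then** call $\textit{CoverLearn}(g|_{B=a},d)$ for every assignment $a$, and **return** the hypothesis that uses the result corresponding to its input.
> 4. **set:** $\varepsilon'=K^{-d-24}$; $\ h_0=0$.
>    **let:** $\mathcal P$ be the set of splits $(I,J)$ with $I,J\subseteq B$ and $|I|=|J|=\lfloor\rho|B|\rfloor$.
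> 5. **for** $r=0,\dots,d$, perform lines 6–10 with $U=1-h_r$.
> 6. For each $P\in\mathcal P$, **define** $W_P=\textit{SliceBoost}(P,g,g,U;\,1/\varepsilon',K^3,\varepsilon')$.
> 7. Draw $\lceil K^5/\varepsilon'^3\rceil$ points from $\mu$ and keep those with $gU=1$. Repeat $K^2$ times: choose a split $P$ for which $\{W_P\ge1/2\}$ contains the most kept points not yet covered. **let:** $\mathcal L$ be the set of chosen splits.
> 8. For each $P=(I,J)\in\mathcal L$, draw new anchors. Call $\textit{CoverLearn}(g|_{J=y},d+24)$ for each distinct anchor column $y$, and $\textit{CoverLearn}(g|_{I=x},d+24)$ for each distinct anchor row $x$. The results define $F_1^P$ on these columns and $F_2^P$ on these rows.
> 9. With those anchors, **define** $W'_P=\textit{SliceBoost}(P,F_1^P,F_2^P,U;\,K^{d+4-r},K^{10},\varepsilon')$.
> 10. **define:** $h_{r+1}=h_r\vee\bigvee_{P\in\mathcal L}\mathbf 1_{W'_P\ge1/2}$
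> 11. **return** $h_{d+1}$

Figure 2: The *CoverLearn* algorithm. Every use of *SliceBoost* has its own anchors, whose number is given by Proposition 6 with $\zeta=\varepsilon'/3^n$.

Evaluating $W_P$ requires membership queries, but these functions are used only to select $\mathcal L$. The returned hypothesis involves only the functions $W'_P$, so it makes no queries.

### 4.2 *CoverLearn*'s Analysis

**Claim 7** *Let $g$ be obtained from $f$ by fixing $j$ variables, and let $1\le d\le1+24j$. Then the expected error of $\textit{CoverLearn}(g,d)$ under $\mu$ is at most $K^{-d}$.*

**Proof of Claim 7** We use induction on the number of free variables. Line 1 makes no error, and the error of line 3 is an average of the errors of its recursive calls.

Otherwise, put $u_r=\Pr[g=1,\ h_r=0]$. Let $\bar u_r$ be its expectation over the run of the algorithm. We show that $\bar u_r\le K^{-r}$ for all $r\le d+1$. This is clear for $r=0$. Assume it for some $r\le d$, and condition on everything that precedes round $r$.

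*The oracle run.* Write $g^{-1}(1)$ as a union of at most $s$ rectangles with splits in $\mathcal P$. Let $\mathcal P^*$ be the set of splits used. Let $Q_P$ be the sum of the indicators of the rectangles assigned to $P$. Then $(1-g)Q_P=0$ and $\sum_P\|Q_P\|_P\le s\le K$.

Apply Proposition 6 to line 6, with $Q=Q_P$ and $\eta=0$. There are at most $3^n$ splits. So, except with probability $\varepsilon'$, inequality (3) gives

$$\mathbf E[(1-g)W_P^2]=O(\varepsilon')\qquad\text{for every }P\in\mathcal P, \tag{5}$$

and summing (4) over $\mathcal P^*$ gives

$$\Pr\left[gU=1\text{ and }W_P<\tfrac12\text{ for all }P\in\mathcal P^*\right]=O(u_r/K^2+K\varepsilon'). \tag{6}$$

*The selection.* For a list of at most $K^2$ splits, consider the event that $gU=1$ and that $W_P<1/2$ for every listed $P$. There are at most $(3^n+1)^{K^2}$ such events, including the one for the empty list. By Hoeffding's inequality, except with probability $\varepsilon'$, the sample of line 7 estimates all their probabilities to within $\varepsilon'$.

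Each greedy step covers at least a $1/s$ fraction of the gap between the number of points covered by $\mathcal P^*$ and the number covered so far. Moreover $(1-1/s)^{K^2}\le K^{-2}$. Therefore (6) implies

$$\Pr\left[gU=1\text{ and }W_P<\tfrac12\text{ for all }P\in\mathcal L\right]=O(u_r/K^2+K\varepsilon'). \tag{7}$$

*The run without the oracle.* Condition also on lines 6 and 7, and assume (5) and (7). Fix $P\in\mathcal L$.

For the analysis, imagine that the recursive calls of line 8 are made for every column and every row, with independent randomness, before the anchors are drawn. This does not change the distribution of the output, since *SliceBoost* reads only the anchor columns and rows. It makes $F_1^P$ and $F_2^P$ total functions that are independent of the anchors. By induction, and because $\mu$ is a product distribution, the quantity

$$\eta_P=\mathbf E|F_1^P-g|+\mathbf E|F_2^P-g|$$

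has expectation at most $2\varepsilon'$.

The split $P$ need not belong to $\mathcal P^*$, so we use $Q=4W_P^2$ in place of a rectangle. By (1) and (5),

$$Q\ge0,\qquad Q\ge1\text{ on }\{W_P\ge\tfrac12\},\qquad\|Q\|_P\le4K^6,\qquad\mathbf E[(1-g)Q]=O(\varepsilon').$$

Apply Proposition 6 to line 9, where $\beta=K^{d+4-r}$ and $M=K^{10}$. Except with total probability $\varepsilon'$, for all $P\in\mathcal L$ we obtain

$$\Pr\left[gU=1,\ W_P\ge\tfrac12,\ W'_P<\tfrac12\right]=O\left(u_r/K^4+\beta K^{16}(\eta_P+\varepsilon')\right), \tag{8}$$

$$\Pr\left[g=0,\ W'_P\ge\tfrac12\right]=O\left(u_r/\beta+K^{20}\eta_P+\varepsilon'\right). \tag{9}$$

*False negatives.* A point counted by $u_{r+1}$ is counted in (7), or in (8) for one of at most $K^2$ splits. The exceptional events add at most $3\varepsilon'$ to the expectation. Since $\beta K^{18}\varepsilon'=K^{-r-2}$,

$$\bar u_{r+1}=O\left(\bar u_r/K^2+K\varepsilon'+K^{-r-2}\right)=O(K^{-r-2}).$$

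This is at most $K^{-r-1}$ when $C_1$ is large. It follows that $\bar u_{d+1}\le K^{-d-1}$.

*False positives.* We have $\bar u_r/\beta\le K^{-d-4}$ and $K^{20}\varepsilon'=K^{-d-4}$. Summing (9) over $\mathcal L$, and again adding $3\varepsilon'$, we see that one round adds false positives of expected measure $O(K^{-d-2})$. There are $d+1\le26K$ rounds.

The total expected error is therefore $O(K^{-d-1})$, which is at most $K^{-d}$ when $C_1$ is large. $\blacksquare_{\textit{Claim 7}}$

**Claim 8** *Let $\Delta=(\lambda\log\lambda)/\rho$. The running time of $\textit{CoverLearn}(f,1)$, and the time needed to evaluate its hypothesis, are at most $2^{O(n/\lambda)}K^{O(\Delta^2)}$.*

**Proof of Claim 8** We first count the calls. A call that reaches line 4 has $\rho|B|>2$. Its recursive calls therefore fix at least a $\rho/2$ fraction of $B$. A block starts with at most $2n/\lambda$ variables, and is finished by line 3 once at most $b_0\ge n/\lambda^2$ remain.

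So a path in the recursion tree contains $O(\Delta)$ calls that reach line 4, and at most $\lambda$ that stop at line 3. Thus $d=O(\Delta)$ everywhere, and all parameters and sample sizes are $K^{O(\Delta)}$. A call of the first kind has $K^{O(\Delta)}$ children, and one of the second kind has at most $2^{b_0}$. The tree therefore has

$$N\le2^{\lambda b_0}K^{O(\Delta^2)}=2^{O(n/\lambda)}K^{O(\Delta^2)}$$

nodes.

Next we evaluate a hypothesis at a point $z$. Expanding the definitions directly would be wasteful, because $h_{r+1}$ uses many values of $h_r$. Instead we compute one table for each node, from the leaves upward. The table lists the values of that node's hypothesis on all assignments to its set $B$, with all later blocks set as in $z$.

Every split used at the node lies inside $B$. By Claim 4, the table of $h_{r+1}$ can therefore be computed from the table of $h_r$ and the tables of the children, in time $2^{|B|}K^{O(\Delta)}$. A node that stops at line 3 reads one entry from each child. One evaluation thus takes time $N\cdot2^{O(n/\lambda)}K^{O(\Delta)}$. The same bound holds for each intermediate hypothesis $h_r$.

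During training, the work of a node is dominated by line 7. Over all rounds, it evaluates at most $3^{|B|}K^{O(\Delta)}$ values of the functions $W_P$. Each value needs $K^{O(\Delta)}$ steps, membership queries and evaluations of some $h_r$. Multiplying by the evaluation time and by $N$ gives the claim. $\blacksquare_{\textit{Claim 8}}$

**Theorem 9** *There is an algorithm with the following property. It is given $n,s,\rho,\alpha,\varepsilon,\delta$, an integer $2\le\lambda\le n$, membership queries to an $(s,\rho)$-separable function $f$, and samples from a product distribution $\mu$. With probability at least $1-\delta$ it outputs a deterministic hypothesis whose error is at most $\varepsilon$ under every $\alpha$-near-$\mu$ distribution.*

*Write $c=\log_2(sn\alpha/\varepsilon)$. The running time, and the evaluation time of the hypothesis, are at most*

$$2^{O\left(n/\lambda\;+\;c\,(\lambda\log\lambda)^2/\rho^2\right)}\cdot\mathrm{poly}(\log(2/\delta)).$$

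*In particular, for constant $\delta$:*

1. *time $2^{O((n\log n/\rho)^{2/3}c^{1/3})}$ suffices;*
2. *if $\rho$ is fixed and $c=o(n)$, then time $2^{o(n)}$ suffices.*

**Proof of Theorem 9** By Claim 7, $\textit{CoverLearn}(f,1)$ has expected $\mu$-error at most $1/K\le\varepsilon/(4\alpha)$. Its error is therefore at most $\varepsilon/(2\alpha)$ with probability at least $1/2$.

Run it $\lceil\log_2(2/\delta)\rceil$ times. Estimate all the errors to within $\varepsilon/(4\alpha)$, with total failure probability $\delta/2$, and keep the hypothesis with the best estimate. With probability at least $1-\delta$ its $\mu$-error is at most $\varepsilon/\alpha$. Its error under every $\alpha$-near-$\mu$ distribution is then at most $\varepsilon$. The time bound follows from Claim 8.

For the first consequence, take

$$\lambda=\left\lceil\left(\frac{\rho^2n}{c\log^2n}\right)^{1/3}\right\rceil .$$

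If this equals 1, the claimed exponent is $\Omega(n)$ and we query the whole truth table instead.

For the second, take $\lambda=\lceil(n/c)^{1/4}\rceil$. Both terms in the exponent are then $o(n)$. $\blacksquare_{\textit{Theorem 9}}$

## 5. Communication versus Learning Time, or Can the Assumption Be Weakened?

The quantity $\log s$ is a nondeterministic communication cost. Theorem 9 says that sublinear cost gives subexponential learning. At this level of precision the theorem is optimal.

**Claim 10** *Learning $(s,\rho)$-separable functions under the uniform distribution with $\varepsilon=\delta=1/8$ requires $\Omega(\min\{s,2^n\})$ queries and examples.*

**Proof of Claim 10** Let $t=\min\{\lfloor\log_2s\rfloor,n\}$. A subcube is a rectangle for every split. So every function of the first $t$ variables is $(s,\rho)$-separable.

Choose such a function uniformly at random. A learner that sees at most a quarter of its $2^t$ values has expected error at least $3/8$. A successful learner has expected error at most $\varepsilon+\delta=1/4$. $\blacksquare_{\textit{Claim 10}}$

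Hence, for fixed $\rho$ and constant $\varepsilon,\delta\le1/8$, the class is learnable under the uniform distribution in time $2^{o(n)}$ exactly when $\log s=o(n)$.

For polynomial $s$ a large gap remains. The term $n/\lambda$ in Theorem 9 pays for exhaustive search inside a block. The term that is quadratic in $\lambda$ pays for the increasing accuracy required along the recursion. We do not show that the resulting exponent $2/3$ is optimal, and we leave open whether quasi-polynomial time is possible.

## 6. Learning Branching Programs and Circuits with Membership Queries

It remains to verify Definition 1 for the classes of Section 1.3. The arguments are the standard ones from the lower bounds cited there. We give them in full because we need balance with respect to an arbitrary set $B$. If $\lfloor\rho|B|\rfloor=0$ there is nothing to prove, so we may assume $|B|\ge3$.

A *DNNF circuit* is a circuit of AND and OR gates over literals and constants, in which the subcircuits entering any AND gate use pairwise disjoint sets of variables. Its size is the number of wires.

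**Claim 11** *A DNNF circuit of size $S$ computes a $(2S+1,1/3)$-separable function.*

**Proof of Claim 11** Reduce the fan-in to two, using at most $2S$ wires. Let $B(v)$ be the set of variables of $B$ that occur below the node $v$. Call $v$ *big* if $|B(v)|>2|B|/3$. If the output is not big, then $f$ ignores at least a third of $B$, and $f^{-1}(1)$ is itself a suitable rectangle.

Otherwise, take an accepted input and walk down from the output. At an OR gate move to a true child. At an AND gate move to the child with the larger set $B(\cdot)$. Leaves are not big, so the walk uses a wire from a big gate $v'$ to a child $v$ that is not big.

Let $A$ be the following condition on an input: there is a path from the output through this wire such that, at every AND gate on the path up to and including $v'$, the child off the path is true. The set where $A$ and $v$ both hold contains our input and lies in $f^{-1}(1)$. It depends only on the wire.

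If $v'$ is an AND gate, take $I=B(v)$, whose size is between $|B|/3$ and $2|B|/3$. If $v'$ is an OR gate, take any $I$ of size $\lfloor2|B|/3\rfloor$ with $B(v)\subseteq I\subseteq B(v')$. Put $J=B\setminus I$. Then $v$ does not depend on $J$, and by decomposability $A$ does not depend on $I$. So each wire contributes at most one rectangle. $\blacksquare_{\textit{Claim 11}}$

A *nondeterministic branching program* is an acyclic graph with a source and a sink, some of whose edges are labeled by literals. It accepts an input if all labels on some source–sink path are true. It is *syntactic read-$k$* if no variable occurs more than $k$ times on any source–sink path. Its size is the number of edges. The next proof uses the decomposition of Borodin, Razborov and Smolensky (1993) and a random coloring as in Beame, Jayram and Saks (2001).

**Claim 12** *A nondeterministic syntactic read-$k$ program of size $S\ge1$ computes an $((S+1)^{16k^24^k},\,2^{-k-1})$-separable function.*

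**Proof of Claim 12** Put $b=|B|$ and $t=16k4^k$. If $b\le t$, divide $f^{-1}(1)$ according to the assignment to $B$. This gives at most $2^t$ sets, each a rectangle for every split inside $B$. Now assume $b>t$.

For nodes $p,p'$, let $X(p,p')$ be the set of variables of $B$ that occur on some path from $p$ to $p'$. Follow an accepting path, starting with $p$ at the source. On first reaching a node $p'$ with $|X(p,p')|>b/t$, mark the edge just used and restart from $p'$.

A variable belongs to at most $k$ of these sets, since otherwise paths could be concatenated so as to read it $k+1$ times. So fewer than $kt$ edges are marked, and there are at most $(S+1)^{kt}$ possible sequences of marked edges.

Fix one sequence. Acceptance through it is a conjunction of conditions: the label of each marked edge is true, and each gap before, between or after the marked edges is crossed by a path with true labels. Each condition involves at most $b/t$ variables of $B$. By the same concatenation argument, each variable is involved in at most $k$ conditions. Give each uninvolved variable a trivial condition of its own.

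Color the conditions red or blue independently and uniformly. Let $I$ consist of the variables of $B$ whose conditions are all red, and $J$ of those whose conditions are all blue. Each of $|I|$ and $|J|$ has mean at least $2^{-k}b$ and variance at most $kb^2/t$. By Chebyshev's inequality, each is below $2^{-k-1}b$ with probability at most $1/4$.

Some coloring therefore makes both sets large enough. The red conditions do not depend on $J$ and the blue ones do not depend on $I$, so their conjunction is an $(I,J)$-rectangle. $\blacksquare_{\textit{Claim 12}}$

Finally, consider circuits with arbitrary gates of fan-in at most two, in which each variable labels one input node. Treewidth and planarity refer to the underlying undirected graph, and size is the number of nodes.

**Claim 13** *Such a circuit of treewidth $t$ computes a $(2^{3t+4},1/3)$-separable function.*

**Proof of Claim 13** In a graph of treewidth $t$, for every vertex set $B$ there is a set $Z$ of at most $t+1$ vertices whose removal leaves at most $|B|/2$ vertices of $B$ in each component (Robertson and Seymour, 1986). Regard each component, and each input node in $Z$, as a separate part. No part contains more than half of $B$. So the parts can be arranged in two groups, each containing at least a third of $B$.

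Let $Z^+$ consist of $Z$, the nodes feeding gates of $Z$, and the output. It has at most $3t+4$ nodes. Fix values for $Z^+$ that are consistent at the gates of $Z$ and give the output the value 1.

By induction along the circuit, an input produces these values exactly when both of the following hold:

- The input nodes in $Z$ have their prescribed values.
- Each component, evaluated from its own input nodes and the prescribed values on $Z$, produces the prescribed values on its nodes in $Z^+$.

Each check depends on the variables of a single part. The inputs that pass all checks therefore form a rectangle for the two groups. $\blacksquare_{\textit{Claim 13}}$

A planar graph on $S$ vertices has treewidth $O(\sqrt S)$ (Alon, Seymour and Thomas, 1990). Combining the three claims with Theorem 9 gives the following.

**Corollary 14** *Suppose that the learner has membership queries and samples from a product distribution $\mu$. Suppose also that the target distribution is $\alpha$-near-$\mu$, that $\alpha/\varepsilon\le n^{O(1)}$, and that $\delta$ is constant. Then the following classes are learnable within the stated times.*

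1. *DNNF circuits and nondeterministic read-once programs of size $S$, in time $2^{O((n\log n)^{2/3}\log^{1/3}(Sn))}$. If $S=2^{o(n)}$, time $2^{o(n)}$ suffices.*
2. *Nondeterministic syntactic read-$k$ programs of polynomial size, in time $2^{O(k^{2/3}2^{4k/3}n^{2/3}\log n)}$.*
3. *Circuits as above of treewidth $t$, in time $2^{O((n\log n)^{2/3}(t+\log n)^{1/3})}$. If $t=o(n)$, time $2^{o(n)}$ suffices.*
4. *Planar circuits as above of size $S$, in time $2^{O((n\log n)^{2/3}S^{1/6})}$. If $S=o(n^2)$, time $2^{o(n)}$ suffices.*

The range in the last item ends at a natural barrier. Every circuit of size $O(n)$ can be drawn with $O(n^2)$ crossings, and each crossing can be replaced by a planar arrangement of three XOR gates. Extending the $2^{o(n)}$ bound to planar circuits of size $O(n^2)$ would therefore give a subexponential learner for all circuits of linear size.
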